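# Minimax rates, up to logarithms, for nonparametric prediction under heterogeneous log-concave measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of a response from a contaminated covariate in $\mathbb R^d$ when the past observations carry other, heterogeneous, measurement errors. The past errors have arbitrary known log-concave densities with bounded second moments. The future error is known and super-smooth, with an exponential moment. The regression is bounded, and the covariate density is dominated by a multiple of a given log-concave density. Under these conditions we determine the minimax risk, weighted by the density of the future covariate and taken at the least favorable point, up to a power of $\log n$. The rule is to extend the usual information $\sum_j|\phi_{U_j}(t)|^2$ to complex frequencies and replace its negative logarithm by the largest plurisubharmonic minorant. For bounded covariates and finitely many error types with independent coordinates of given super-smooth orders, the exponent of the rate is the value of a linear program. It shows that pooled samples can give a polynomially faster rate than any one of them. For finitely many normal error types, with covariates that are bounded or have normal tails, we locate the threshold for root-$n$ prediction. Strictly on its favorable side we construct an asymptotically normal predictor centered at the true value.

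**Keywords and phrases.** Measurement errors, nonparametric prediction, minimax rates, plurisubharmonic envelope, asymptotic normality.

**AMS-MS Classification.** 62G08, 62C20, 62G20, 32U05.

## 1 Introduction

A predictor is often fitted to data from one set of instruments and then applied to data from another. Carroll et al. (2009), henceforth CDH, formalized this as estimation of $\mu(x)=E(Y|X+U^F=x)$ from observations $(Y_j,X_j+U_j)$, where $U_1,\dots,U_n$ and $U^F$ have different known distributions. They proposed a kernel deconvolution estimator and found rates ranging from $n^{-1/2}$ to much slower ones. Mynbaev and Martins-Filho (2015) weakened the conditions for its consistency and studied its limit distribution under two types of super-smooth past errors. They stressed that even two types produce many cases that behave differently. Behind those cases lies a more basic question: given the error distributions, how well can $\mu$ be estimated by any method?

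In this literature the information at frequency $t$ is measured by $\sum_j|\phi_{U_j}(t)|^2$, where $\phi_{U_j}$ is the characteristic function of $U_j$. Delaigle and Meister (2008) showed, under regularity conditions, that this sum gives the optimal deconvolution rate over Sobolev classes. Their lower bound perturbs a density with Cauchy-type tails. When the covariate is bounded or light-tailed, analytic continuation can improve on Fourier inversion; see Meister (2007) and Gassiat et al. (2022). We know of no earlier result that says what replaces the sum in that case for general heterogeneous errors.

Our main contribution is to identify the replacement. Suppose that the past errors are log-concave with bounded second moments, the regression is bounded, and the covariate density has a known log-concave majorant. We define an explicit function $J_n$ of a complex frequency, equal to $1+\sum_j|\phi_{U_j}|^2$ at real frequencies. Let $u_n$ be the largest plurisubharmonic minorant of $-\log J_n$. Theorem 1 shows that $e^{u_n(t)}$ is, up to powers of $\log n$, the minimax mean squared error at frequency $t$. If $U^F$ is super-smooth and has an exponential moment, the density-weighted minimax prediction error at the least favorable point is, to the same accuracy,
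$$\int_{\mathbb R^d}|\phi_{U^F}(t)|\,e^{u_n(t)/2}\,dt .$$
The dimension is arbitrary and every observation may have its own error law. The past errors may be ordinary smooth, super-smooth or asymmetric, and their characteristic functions may vanish.

Second, we evaluate this formula in two settings with finitely many error types. For bounded covariates and errors with independent coordinates of given super-smooth orders, it reduces to a linear program (Theorem 2). For normal errors, comparable sample sizes, and covariates that are bounded or have normal tails, it gives the threshold for root-$n$ prediction (Theorem 3). In both settings two samples together can give a faster rate than either one. Third, strictly on the favorable side of that threshold, we give an explicit predictor that needs no bandwidth and satisfies a functional central limit theorem centered at $\mu$ (Theorem 4).

Several earlier works are close to ours. Sharp rates for super-smooth targets are due to Butucea and Tsybakov (2008). Kim and Sen (2026) obtain minimax polynomial exponents for a univariate normal mixture observed through further normal noise. Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) reduce estimation of linear functionals to a modulus of continuity, and the last paper bounds such moduli by complex analysis in particular models. Theorem 1 can be read as an evaluation of the modulus for a whole family of convolution models, and our upper bound uses duality in the same spirit.

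Complex frequencies appear in deconvolution in Belomestny and Goldenshluger (2021). Batenkov et al. (2019) give optimal extrapolation rates for entire functions under deterministic noise. The passage from a plurisubharmonic function to a holomorphic one by extension from a point is an idea of Demailly (1992), and the role of envelopes in weighted spaces of holomorphic functions is well known (Berman, 2009). The matrix geometric means of section 3.2 have an analogue in quantum hypothesis testing (Frenkel et al., 2025).

Section 2 contains the general theorem, section 3 the explicit rates and section 4 the limit distribution. Section 5 is a summary. The proofs are in the appendix.

## 2 Minimax rates

We write points of $\mathbb C^d$ as $z=t+is$ with $t,s\in\mathbb R^d$. A prime denotes the transpose and a star the conjugate transpose. The Fourier transform of $\Delta$ is $\mathcal F_\Delta(z)=\int e^{iz'x}\Delta(x)dx$. For the errors we put
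$$\phi_j(z)=Ee^{iz'U_j},\qquad M_j(s)=Ee^{-s'U_j}\in(0,\infty],\qquad \phi_F(t)=Ee^{it'U^F}.$$
The letters $c,C$ denote positive constants that do not depend on $n$, $j$ or the arguments of the functions involved.

A function on a domain in $\mathbb C^d$ is plurisubharmonic (psh) if it is upper semicontinuous and subharmonic on complex lines. The basic example is $\log|L|$ with $L$ holomorphic. If a continuous function $F$ has a psh minorant, it has a largest one, its envelope $P[F]$. For $d=1$, finding $P[F]$ is the classical obstacle problem for the Laplacian. The standard facts on psh functions that we use are in Klimek (1991).

### 2.1 The model and the risk

We observe $(Y_j,W_j)$, $j=1,\dots,n$, where
$$Y_j=g(X_j)+\varepsilon_j,\qquad W_j=X_j+U_j ,$$
and all $X_j,U_j,\varepsilon_j$ are independent. The $X_j\in\mathbb R^d$ have a common density $f_X$. The $\varepsilon_j$ have any fixed common law with mean zero and variance at most one.

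The future covariate $T=X+U^F$ has density $f_T=f_X*f_{U^F}$. The target is $\mu=d_T/f_T$, where $d_T=(gf_X)*f_{U^F}$. The measurement error laws are known, and those of the $U_j$ may depend on $n$.

**Assumption 2.1.** *The $U_j$ have log-concave densities and $\sup_{n,j}E|U_j|^2<\infty$.*

**Assumption 2.2.** *A constant $B\ge1$ and a log-concave density $f_*$ with mean zero are given. The pair $(f_X,g)$ belongs to the class $\mathcal P$ defined by $f_X\le Bf_*$ and $|g|\le1$.*

**Assumption 2.3.** *For some $\lambda,c,C>0$, $|\phi_F(t)|\le C\exp(-c|t|^\lambda)$ and $Ee^{c|U^F|}<\infty$.*

Assumption 2.1 covers normal, Laplace, logistic, Gumbel, exponential and uniform errors, in any combination. In Assumption 2.2 the zero mean only fixes the origin, and no smoothness of $g$ or $f_X$ is required.

Since $\mu(x)$ is poorly determined where $f_T(x)$ is small, we weight the error by $f_T(x)$ and define
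$$R_n(x)=\inf_{\hat\mu}\sup_{\mathcal P}f_T(x)\left[E(\hat\mu-\mu(x))^2\right]^{1/2},\qquad R_n=\sup_{x\in\mathbb R^d}R_n(x).$$
The infimum is over all estimators, and the loss is zero if $f_T(x)=0$.

### 2.2 Information at complex frequencies

Let $M_*(s)=\int e^{-s'x}f_*(x)dx$ and $\mathcal T=\{t+is:M_*(s)<\infty\}$. This is an open convex set containing $\mathbb R^d$. For $z\in\mathcal T$ put
$$I_j(z)=\frac{|\phi_j(z)|^2}{M_*(2s)M_j(2s)},\qquad J_n(z)=\frac1{M_*(s)^2}+\sum_{j=1}^nI_j(z),\tag{2.1}$$
with $I_j=0$ when its denominator is infinite.

These quantities have a direct meaning. The statistic $Y_je^{iz'W_j}/\phi_j(z)$ is unbiased for $\mathcal F_{gf_X}(z)$ and has variance at most $2B/I_j(z)$. The first term of $J_n$ expresses the prior bound $|\mathcal F_{gf_X}(z)|\le BM_*(s)$. Weighting by precision leads to
$$\hat L(z)=\sum_{j=1}^nY_je^{iz'W_j}\Psi_j(z),\qquad \Psi_j(z)=\frac{\overline{\phi_j(z)}}{M_*(2s)M_j(2s)J_n(z)},\tag{2.2}$$
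where $\Psi_j=0$ when $I_j=0$. At real frequencies these are the CDH weights with 1 added to the denominator.

The estimator $\hat L$ treats frequencies separately, although its target is holomorphic. That constraint is accounted for by
$$u_n=P[-\log J_n],\qquad v_n=e^{u_n}.\tag{2.3}$$
The Cauchy–Schwarz and Jensen inequalities give
$$J_n(z)\le(n+1)M_*(s)^{-2}\le n+1 .\tag{2.4}$$
The constant $-\log(n+1)$ is therefore a psh minorant of $-\log J_n$, and for real $t$
$$\frac1{n+1}\le v_n(t)\le\frac1{1+\sum_j|\phi_j(t)|^2}.\tag{2.5}$$

### 2.3 Main result

Define
$$r_n=(2\pi)^{-d}\int_{\mathbb R^d}|\phi_F(t)|v_n(t)^{1/2}dt,\qquad \bar r_n=\sup_{t\in\mathbb R^d}|\phi_F(t)|v_n(t)^{1/2}.$$

**Theorem 1.** *Let Assumptions 2.1 and 2.2 hold, and let $n$ be sufficiently large.*

1. *For every $t\in\mathbb R^d$,*
$$c(\log n)^{-6d-5}v_n(t)^{1/2}\le\inf_{\tilde L}\sup_{\mathcal P}\left[E|\tilde L-\mathcal F_{gf_X}(t)|^2\right]^{1/2}\le\sqrt3B\,v_n(t)^{1/2}.$$
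2. *If Assumption 2.3 also holds, then*
$$c(\log n)^{-7d-5}\,\bar r_n\le R_n\le11B\,r_n\le C(\log n)^{d/\lambda}\,\bar r_n .$$
3. *If, in addition, $f_*$ and the densities of the $U_j$ are symmetric about zero and $\phi_F\ge0$, then part 2 holds with $R_n(0)$ in place of $R_n$.*

*The lower bounds remain true when $f_X=f_*$ is known.*

**Remarks:** 1. The function $v_n$ does not depend on the future error. One obstacle problem therefore gives the rate for every $U^F$ that satisfies Assumption 2.3.

2. Inverting $\hat L$ along real frequencies gives a ridge version of the CDH estimator. Its risk is bounded by a multiple of
$$r_n^0=\int|\phi_F(t)|\Big(1+\sum_j|\phi_j(t)|^2\Big)^{-1/2}dt .$$
Section 3 shows that $r_n$ can be much smaller than $r_n^0$.

3. The upper bound is attained by a truncated ratio $\hat d/\hat f$. Here $\hat d$ is an integral of $\hat L$ over complex frequencies, and $\hat f$ is the same integral with $Y_j$ replaced by 1. By Lemma 1 and Chebyshev's inequality,
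$$\{y\in[-1,1]:|\hat d-y\hat f|\le4Br_n/\sqrt\alpha\}$$
covers $\mu(x)$ with probability at least $1-\alpha$, for every $n$ and throughout $\mathcal P$.

## 3 Explicit rates

From now on there are $m$ fixed types of past errors, with $n_k\ge1$ observations of type $k$. The future error is called type 0.

### 3.1 Errors of different orders

We say that a real error, with transforms $\phi$ and $M$, has *order* $\lambda>1$ if $|\phi(t)|\le Ce^{-c|t|^\lambda}$ and $|s|^{-\lambda}\log M(s)$ has a finite positive limit as $|s|\to\infty$.

For a positive integer $p$, the density proportional to $e^{-x^{2p}}$ has order $2p/(2p-1)$. This follows from Laplace's method and a shift of the contour of integration by $c|t|^{1/(2p-1)}$. In particular, normal errors have order 2.

**Assumption 3.1.** *The support of $f_*$ is bounded, and $n_k=n^{\beta_k+o(1)}$. For $k=0,\dots,m$, the error of type $k$ has independent log-concave coordinates of orders $\lambda_{k1},\dots,\lambda_{kd}>1$.*

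**Theorem 2.** *Let Assumptions 2.2 and 3.1 hold, and put $\gamma_{kl}=1-1/\lambda_{kl}$. Then $R_n^2=n^{-\theta+o(1)}$, where*
$$\theta=\max\Big\{\sum_{k=1}^mw_k\beta_k:\ w_k\ge0,\ \sum_{k=1}^mw_k\le1,\ \sum_{k=1}^mw_k\gamma_{kl}\le\gamma_{0l}\ \text{ for all }l\Big\}.\tag{3.1}$$

For weights that sum to one, the pooled data thus serve as well as a sample of size $\prod_kn_k^{w_k}$ whose error orders are the weighted harmonic means of the actual ones.

**Example 1.** Let $d=1$. Take about $n$ observations with normal errors and $\sqrt n$ observations with error density proportional to $e^{-x^8}$. Let $f_{U^F}$ be proportional to $e^{-x^4}$. Either sample alone gives $R_n^2=n^{-1/2+o(1)}$. Together they give $n^{-2/3+o(1)}$, with $w=(1/3,2/3)$.

**Example 2.** Let $d=2$ and $n_1=n_2$. Let the past error densities be proportional to $\exp(-x_1^4-x_2^{12})$ and $\exp(-x_1^{12}-x_2^4)$, and the future one to $\exp(-x_1^6-x_2^6)$. Either sample alone has $\theta=2/3$, while the pooled sample has $\theta=1$.

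Here $r_n^0$ decreases more slowly than any power of $n$. Indeed, with $R=C(\log n)^{3/4}$, both past characteristic functions are below $1/n$ in modulus on $[R,2R]^2$. By Lemma 5, the Lipschitz function $|\phi_F|$ reaches $\exp(-C(\log n)^{9/10})$ on that square.

### 3.2 Normal errors

When all errors are normal, their orders coincide and the covariance matrices decide the rate.

**Assumption 3.2.** *For $k=0,\dots,m$, the error of type $k$ is $N(0,\Sigma_k)$ with $\Sigma_k$ positive definite. For $k\ge1$, $n_k/n\to\delta_k>0$. Either $f_*$ is the $N(0,S)$ density with $S$ positive definite, or $f_*$ has bounded support, in which case we put $S=0$.*

Let $V_k=S+\Sigma_k$ and
$$q(z)=\min_{1\le k\le m}z^*V_kz,\qquad h=P[q],\qquad \rho=\max_{t\in\mathbb R^d\setminus\{0\}}\frac{h(t)}{t'V_0t}.$$

**Theorem 3.** *Let Assumptions 2.2 and 3.2 hold.*

1. *If $\rho<1$, then $R_n=O(n^{-1/2})$.*
2. *If $S=0$ and $\rho>1$, then $nR_n^2=\rho^{(1+o(1))\log n/\log\log n}$.*
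3. *If $S$ is positive definite, then $R_n^2=n^{-\theta}(\log n)^{O(1)}$, where*
$$\theta=\inf_{t\in\mathbb R^d}\{t'V_0t-\Upsilon(t)\},\qquad \Upsilon=P\big[\min\{t'St,\ q(t+is)-1\}\big].$$
*Moreover, $\theta=1$ if $\rho\le1$, and $\theta<1$ if $\rho>1$.*
4. *Suppose that $V_k=A'D_kA$ for $k=1,\dots,m$, with $A$ real and the $D_k$ diagonal, as can always be arranged when $m=2$. Then*
$$h(z)=\min\Big\{z^*A'D_1^{w_1}\cdots D_m^{w_m}Az:\ w_k\ge0,\ \sum_kw_k=1\Big\}.$$

For $m=2$, the matrices in part 4 are the weighted geometric means of $V_1$ and $V_2$.

**Example 3.** Let $X\in\mathbb R^2$ be bounded, and let $\Sigma_1=\mathrm{diag}(a,b)$, $\Sigma_2=\mathrm{diag}(b,a)$ and $\Sigma_0=\tau I$, where $a<b$. For either sample alone, the root-$n$ threshold is $\tau=b$. For the pooled sample, $r_n^0=O(n^{-1/2})$ requires $\tau\ge(a+b)/2$. Part 4 gives $\rho=\sqrt{ab}/\tau$, so the true threshold is $\sqrt{ab}$. It tends to zero with $a$, although no observation measures both coordinates accurately.

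## 4 Asymptotic normality

Let Assumptions 2.2 and 3.2 hold with $\rho<1$. We may suppose that $S$ is positive definite. Indeed, a bounded density with bounded support is dominated by a multiple of the $N(0,\epsilon I)$ density, and $\rho<1$ persists for small $\epsilon$.

The predictor below pools Hermite moments by generalized least squares, one degree at a time. Such moments are a standard way to remove normal noise; see, for example, Wu and Yang (2020). Let $z^{[p]}$ be the vector of monomials of degree $p$ in $z$. Define vectors $H_{kp}$ of real Hermite polynomials by
$$\exp(z'w-z'V_kz/2)=\sum_{p\ge0}(z^{[p]})'H_{kp}(w).\tag{4.1}$$
Let $C_{kp}=E[H_{kp}(Z_k)H_{kp}(Z_k)']$, where $Z_k\sim N(0,V_k)$, and let $Q_p=(\sum_k\delta_kC_{kp}^{-1})^{-1}$. Put
$$\xi_k(t,w)=\sum_{p\ge0}i^p(t^{[p]})'Q_pC_{kp}^{-1}H_{kp}(w),\qquad K_k(x,w)=\frac1{(2\pi)^d}\int e^{-it'x-t'V_0t/2}\xi_k(t,w)dt .$$
With $k(j)$ the type of observation $j$, define
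$$\check\mu(x)=\frac{\sum_j(\delta_{k(j)}/n_{k(j)})\,Y_jK_{k(j)}(x,W_j)}{\sum_j(\delta_{k(j)}/n_{k(j)})\,K_{k(j)}(x,W_j)} .\tag{4.2}$$

**Theorem 4.** *Let Assumptions 2.2 and 3.2 hold with $S$ positive definite and $\rho<1$. Then the series for $\xi_k$ converge in mean square, and the numerator and denominator of (4.2) are unbiased for $d_T(x)$ and $f_T(x)$. For every compact $D\subset\mathbb R^d$, $\sqrt n(\check\mu-\mu)$ converges in distribution in $C(D)$ to a centered Gaussian process with covariance*
$$\frac{\sum_k\delta_k\,\mathrm{cov}\big((Y-\mu(x))K_k(x,W^{(k)}),\ (Y-\mu(y))K_k(y,W^{(k)})\big)}{f_T(x)f_T(y)},$$
*where $(Y,W^{(k)})$ is an observation of type $k$.*

**Remark:** The limit variance at $x$ is consistently estimated from the sample variances within types. The usual normal confidence interval is therefore asymptotically valid for $\mu(x)$ without bias correction.

## 5 Summary

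For log-concave past errors, a log-concave majorant of the covariate density and a super-smooth future error (Assumptions 2.1–2.3), the minimax prediction risk is determined up to logarithms by the envelope (2.3). Taking envelopes does not commute with adding information, which is why heterogeneous samples can be worth much more together than apart.

The powers of $\log n$ in Theorem 1 are not claimed to be sharp. The general estimator uses $f_*$ and is obtained by duality rather than in closed form. A limit distribution is proved only for normal errors with $\rho<1$.

## Appendix - Proofs

We use three facts about log-concavity (Brazitikos et al., 2014): it is preserved by convolution; an integrable log-concave function decays exponentially; and log-concave vectors with uniformly bounded second moments have a uniformly bounded exponential moment. Hence the densities $f_j=f_**f_{U_j}$ are log-concave, and for some $A_0,a>0$
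$$f_*(x)\le A_0e^{-2a|x|},\qquad f_j(x)\le A_0e^{-2a|x|}\quad\text{for all }j,n.\tag{A.1}$$

The second fact also shows that the convex sets where $M_*$ and $M_j$ are finite are open. By Fatou's lemma, these functions tend to infinity at the boundaries of those sets. If $2s$ is in the closure of $\{M_j<\infty\}$, then $s$ is in its interior. It follows that $J_n$ is continuous and positive on $\mathcal T$.

Let $\Omega$ be the interior of the support of $f_*$, and write $|s|_1=\sum_l|s_l|$. Since $0\in\Omega$, there is $b>0$ with
$$M_*(s)\ge ce^{b|s|_1}.\tag{A.2}$$
Put $L_0(z)=\prod_{l=1}^d\prod_{p\ge1}\mathrm{sinc}(bz_l/(2p^2))$, where $\mathrm{sinc}\,\zeta=\sin\zeta/\zeta$. This function is entire and even, and $L_0(0)=1$. From $|\mathrm{sinc}\,\zeta|\le e^{|\mathrm{Im}\,\zeta|}\min\{1,1/|\zeta|\}$ we get
$$|L_0(z)|\le e^{b|s|_1}\min\{1,Ce^{-c|z|^{1/2}}\}.\tag{A.3}$$

We also need the following form of the theorem of Ohsawa and Takegoshi (1987). It is the case of a single point in the main theorem of Ohsawa (1988).

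**Extension theorem.** *Let $\psi$ be psh on a pseudoconvex (for example, convex) domain $\mathcal D\subset\mathbb C^d$, and let $\psi(z_0)>-\infty$. Then there is a holomorphic $G$ on $\mathcal D$ with $G(z_0)=e^{\psi(z_0)/2}$ and*
$$\int_{\mathcal D}|G|^2e^{-\psi}(1+|z-z_0|^2)^{-d-1}dt\,ds\le C_d,$$
*where $C_d$ depends only on $d$.*

Lemmas 1–4 use Assumptions 2.1 and 2.2. In Lemmas 2–4, $n$ is large and $\eta=1/\log n$.

**Lemma 1.** *For every finite complex measure $\sigma$ on $\mathbb R^d$ there is a finite complex measure $\nu$ on $\mathcal T$ such that, throughout $\mathcal P$,*
$$\Big[E\Big|\int\hat LJ_n^{1/2}d\nu-\int\mathcal F_{gf_X}d\sigma\Big|^2\Big]^{1/2}\le\sqrt3B\int v_n^{1/2}d|\sigma| .$$

*Proof.* Let $\Delta\in C_c^\infty(\Omega)$. The function $\Delta$ and its first derivatives are bounded by a multiple of $f_*$, so $(1+|z|)|\mathcal F_\Delta(z)|/M_*(s)$ is bounded. Also, $M_*\to\infty$ at the boundary of $\mathcal T$. By (2.4), $\mathcal F_\Delta J_n^{1/2}$ therefore belongs to $C_0(\mathcal T)$.

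If the supremum norm of $\mathcal F_\Delta J_n^{1/2}$ is one, then $\log|\mathcal F_\Delta|^2$ is a psh minorant of $-\log J_n$, and so $|\mathcal F_\Delta|^2\le v_n$. Thus the linear functional $\mathcal F_\Delta J_n^{1/2}\mapsto\int\mathcal F_\Delta d\sigma$ has norm at most $\int v_n^{1/2}d|\sigma|$. The Hahn–Banach and Riesz theorems give a measure $\nu$, of at most that total variation, with
$$\int\mathcal F_\Delta\,d\sigma=\int\mathcal F_\Delta J_n^{1/2}d\nu\quad\text{for all }\Delta\in C_c^\infty(\Omega).\tag{A.4}$$

By truncation and mollification, $gf_X$ is an almost everywhere limit of such functions with $|\Delta|\le2Bf_*$. They satisfy $|\mathcal F_\Delta|J_n^{1/2}\le2B\sqrt{n+1}$. By dominated convergence, (A.4) extends to $\Delta=gf_X$.

Put $L=\mathcal F_{gf_X}$. From (2.2),
$$|E\hat L-L|^2=\frac{|L|^2}{M_*(s)^4J_n^2}\le\frac{B^2}{J_n},\qquad E|\hat L-E\hat L|^2\le2B\sum_j\frac{I_j}{J_n^2}\le\frac{2B}{J_n}.$$
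Hence $J_nE|\hat L-L|^2\le3B^2$ on $\mathcal T$. Minkowski's integral inequality and (A.4) finish the proof. □

The next lemma says that, for a log-concave density, the Chernoff bound is nearly sharp on a whole ball of parameters.

**Lemma 2.** *Let $f$ be one of the densities in (A.1), and let $M(s)=\int e^{-s'x}f(x)dx$. For $w$ not on the boundary of the support of $f$ and any $\epsilon>0$, there is a ball of radius $a\eta$ on which*
$$e^{s'w}M(s)\le C\eta^{-d}f(w)^{1-2\eta}+\epsilon .$$

*Proof.* Let $w$ be interior to the support, and let $y$ be a subgradient of $-\log f$ at $w$. Then $f(x)e^{y'(x-w)}\le f(w)$ for all $x$. For $s=-(1-\eta)y+\eta\omega$ with $|\omega|\le a$,
$$e^{s'w}M(s)=\int\big[f(x)e^{y'(x-w)}\big]^{1-\eta}\big[f(x)e^{-\omega'(x-w)}\big]^\eta dx\le f(w)^{1-\eta}A_0^\eta e^{a\eta|w|}\int e^{-a\eta|x|}dx .$$
The last integral equals $C\eta^{-d}$, and $e^{a|w|}\le A_0/f(w)$. This gives the claim.

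If $w$ is outside the closed support, choose $y$ with $y'(x-w)\ge1$ on the support. Take $s=\tau y+\eta\omega$. Then $e^{s'w}M(s)\to0$ as $\tau\to\infty$, uniformly in $|\omega|\le a$. □

**Lemma 3.** *For every $t_0\in\mathbb R^d$ there is a holomorphic $L$ on $\mathcal T$ with*
$$L(t_0)\ge c\eta^{6d+5}v_n(t_0)^{1/2},\qquad\int_{\mathcal T}|L|J_n^{1/2}dt\,ds\le C\eta^{2d+1}.\tag{A.5}$$
*If $f_*$ and the $U_j$ are symmetric, $L$ can be taken nonnegative on $\mathbb R^d$.*

*Proof.* The function
$$\psi(z)=(1-\eta)u_n(z)+\eta\log\frac{|L_0(z-t_0)|^2}{n+1}$$
is psh. Since $u_n(t_0)\le0$, we have $\psi(t_0)\ge u_n(t_0)-2$. From $e^{u_n}J_n\le1$, (2.4), (A.2) and (A.3),
$$e^{\psi/2}J_n^{1/2}\le C\exp(-c\eta|z-t_0|^{1/2})\le C\eta^{-4d-4}(1+|z-t_0|^2)^{-d-1}.$$

Apply the extension theorem to $\psi/2$ at $t_0$. It gives $G$ with
$$G(t_0)^2=e^{\psi(t_0)/2}\ge e^{-1}v_n(t_0)^{1/2},\qquad\int_{\mathcal T}|G|^2J_n^{1/2}\le C\eta^{-4d-4}.$$
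Take $L=\eta^{6d+5}G^2$.

In the symmetric case, $\mathcal T$ and $J_n$ are invariant under conjugation. Take instead $L(z)=\eta^{6d+5}G(z)\overline{G(\bar z)}$ and use the Cauchy–Schwarz inequality. □

**Lemma 4.** *Let $L$ be as in Lemma 3. Then $L=\mathcal F_\Delta$ on $\mathbb R^d$ for a complex function $\Delta$ with $|\Delta(x)|\le e^{-a|x|}$. Moreover, let $K$ be bounded and measurable. In the submodel $f_X=f_*$, every estimator of $\int Kgf_*$ has maximal root mean squared error at least*
$$c\Big|\int K\Delta\Big|-C\|K\|_\infty n^{-4}.$$

*Proof.* *Step 1: inversion.* By (A.5), $L$ is integrable on every tube over a compact subset of $\{M_*<\infty\}$. By the mean value and Cauchy inequalities, $L$ and its first derivatives are bounded, locally uniformly in $s$, by an integrable function of $t$. Define
$$\Delta(x)=(2\pi)^{-d}\int e^{-iz'x}L(z)\,dt,\qquad z=t+is .$$
This does not depend on $s$, because its derivative in $s_l$ is the integral of a derivative in $t_l$.

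Put $\Gamma_j=\Delta*f_{U_j}$. When $M_*(2s)M_j(2s)<\infty$, Fubini's theorem gives the same formula for $\Gamma_j$ with $L\phi_j$ in place of $L$. Consequently,
$$|\Delta(x)|\le e^{s'x}M_*(s)\int|L|J_n^{1/2}dt,\qquad|\Gamma_j(w)|\le\big[e^{2s'w}M_*(2s)M_j(2s)\big]^{1/2}\int|L|I_j^{1/2}dt .$$

Average the first inequality over $s$ in the ball that Lemma 2 provides for $f_*$. Average the second over $2s$ in the ball that it provides for $f_j$. Letting $\epsilon\to0$, we obtain, almost everywhere,
$$|\Delta|\le C\eta f_*^{1-2\eta},\qquad|\Gamma_j|\le b_jf_j^{1/2-\eta},\quad\text{where } b_j=C\eta^{-3d/2}\int_{\mathcal T}|L|I_j^{1/2}.\tag{A.6}$$
By Minkowski's inequality and (A.5),
$$\sum_jb_j^2\le C\eta^{-3d}\Big(\int_{\mathcal T}|L|J_n^{1/2}\Big)^2\le C\eta^{d+2}.\tag{A.7}$$
The first assertion of the lemma follows from (A.1), (A.6) and Fourier inversion.

*Step 2: truncation.* Let $\Delta_1$ be the real or the imaginary part of $\Delta$, chosen so that $|\int K\Delta_1|\ge\frac12|\int K\Delta|$. Put $g_1=\Delta_1/f_*$ on $\{f_*\ge n^{-8}\}$ and $g_1=0$ elsewhere. By (A.6), $|g_1|\le Ce^{16}\eta\le1$. The remainder $\Delta_2=\Delta_1-g_1f_*$ satisfies $|\Delta_2|\le n^{-4}f_*^{1/4}$, so
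$$\|\Delta_2\|_1+\|\Delta_2\|_2\le Cn^{-4}.\tag{A.8}$$

*Step 3: binary responses.* Consider first responses in $\{-1,1\}$, with regression either $0$ or $g_1$. Put $a_j=(g_1f_*)*f_{U_j}$. The two densities of the $j$th observation at $(y,w)$ are $f_j(w)/2$ and $(f_j(w)+ya_j(w))/2$. Their chi-square divergence is $\chi_j^2=\int a_j^2/f_j$.

By (A.1), the set $E_j=\{f_j\ge n^{-4}\}$ has volume at most $C\eta^{-d}$. On $E_j$ use $|a_j|\le|\Gamma_j|+|\Delta_2*f_{U_j}|$, and off $E_j$ use $|a_j|\le f_j$. This gives
$$\chi_j^2\le2e^8b_j^2\,\mathrm{vol}(E_j)+2n^4\|\Delta_2\|_2^2+n^{-2}\int f_j^{1/2}\le C\eta^{-d}b_j^2+Cn^{-2}.$$
By (A.7), $\sum_j\chi_j^2\le C\eta^2$. The divergence of the two product laws is $\prod_j(1+\chi_j^2)-1$, so their total variation distance is below $1/4$ for large $n$.

*Step 4: independent disturbances.* Fix $n$. Every measurable $g$ with $|g|\le1$ is a weak-star limit in $L_\infty$ of functions $\tilde g$ with values in $\{-1,1\}$. To construct them, match the integral of $g$ on each cube of a fine grid.

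Along such a sequence, $\int K\tilde gf_*\to\int Kgf_*$, and $(\tilde gf_*)*f_{U_j}\to(gf_*)*f_{U_j}$ pointwise. By Scheffé's lemma, the law of $(\tilde g(X_j),W_j)_{j\le n}$ converges in total variation to the binary law with regression $g$. Adding the independent $\varepsilon_j$ cannot increase total variation distance.

Apply this to $g=0$ and $g=g_1$. We obtain pairs in $\mathcal P$ whose data laws are at distance at most $1/2$ and whose functionals differ by an amount arbitrarily close to $|\int Kg_1f_*|$. Under one law of such a pair, any estimator errs by at least half that difference with probability at least $1/4$. Now use (A.8). □

**Proof of Theorem 1.** 1. For the upper bound, use Lemma 1 with $\sigma$ the unit mass at $t$. For the lower bound, use Lemmas 3 and 4 with $t_0=t$ and $K(x)=e^{it'x}$. The term $n^{-4}$ is negligible by (2.5).

2. Apply Lemma 1 with $d\sigma=(2\pi)^{-d}e^{-it'x}\phi_F(t)dt$, once to the data and once with every $Y_j$ replaced by 1. Taking real parts gives estimators $\hat d$ and $\hat f$ of $d_T(x)$ and $f_T(x)$. Each has root mean squared error at most $\sqrt3Br_n$.

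Let $\hat\mu$ be $\hat d/\hat f$ truncated to $[-1,1]$, with $\hat\mu=0$ if $\hat f\le0$. Considering the cases $\hat f\le f_T(x)/2$ and $\hat f>f_T(x)/2$ separately, we find
$$f_T(x)|\hat\mu-\mu(x)|\le2|\hat d-d_T(x)|+4|\hat f-f_T(x)| .$$
Hence $R_n\le11Br_n$.

Since $v_n\le1$ on $\mathbb R^d$, the region $|t|>C(\log n)^{1/\lambda}$ contributes at most $1/n$ to $r_n$. Also $\bar r_n\ge(n+1)^{-1/2}$. Therefore $r_n\le C(\log n)^{d/\lambda}\bar r_n$.

For the lower bound, fix $t_0$, take $L$ and $\Delta$ from Lemmas 3 and 4, and put $\Gamma=\Delta*f_{U^F}$. By Assumption 2.3, $\int e^{c|x|}|\Gamma(x)|dx\le C$. Thus
$$|L(t_0)\phi_F(t_0)|\le\|\Gamma\|_1\le C\eta^{-d}\|\Gamma\|_\infty+n^{-4}.$$
The density $f_{U^F}$ is bounded, because $\phi_F$ is integrable. When $f_X=f_*$, the value $f_T(x)$ is known, and $f_T(x)\hat\mu$ is an estimator of $d_T(x)$ for any predictor $\hat\mu$. Lemma 4 with $K=f_{U^F}(x-\cdot)$ therefore gives $R_n(x)\ge c|\Gamma(x)|-Cn^{-4}$. Taking the supremum over $x$,
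$$R_n\ge c\eta^{7d+5}|\phi_F(t_0)|v_n(t_0)^{1/2}-Cn^{-4}.$$
It remains to take the supremum over $t_0$.

3. Here $L\phi_F\ge0$ on $\mathbb R^d$, so $\|\Gamma\|_\infty=\Gamma(0)$. The preceding argument applies at $x=0$. □

In the next proofs we write $N=\log n/\log\log n$, so that $N\log N\sim\log n$. By Theorem 1 it suffices to evaluate $\bar r_n$ or $r_n$. Any psh function $u$ with $e^uJ_n\le1$ gives the lower bound $v_n\ge e^u$.

**Lemma 5.** *A real error of order $\lambda$ satisfies*

*(a) $|\phi(z)|^2/M(2s)\le Ce^{-c|z|^\lambda}$ for all $z\in\mathbb C$;*

*(b) $\max_{R\le t\le2R}|\phi(t)|\ge e^{-CR^\lambda}$ for $R\ge1$.*

*Proof.* The function $\phi$ is entire, with $\log|\phi(z)|\le C(1+|z|^\lambda)$, and $M$ is bounded away from zero.

(a) It suffices to consider large $|z|$. Take the upper or lower half disc with center $t$ and radius $|t|/2$. We have $\log|\phi|\le C-c|t|^\lambda$ on its diameter and $\log|\phi|\le C(1+|t|^\lambda)$ on its arc. The harmonic measure of the arc at $t+is$ is at most $C|s|/|t|$. This proves (a) for $|s|\le\delta|t|$, if $\delta$ is small.

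For $|s|>\delta|t|$, use $|\phi(z)|\le M(s)$ and
$$2\log M(s)-\log M(2s)\le C-c|s|^\lambda,$$
which holds because $2^\lambda>2$.

(b) Consider the disc $|z|<3R$ slit along $[R,2R]$. The harmonic measure $\omega>0$ of the slit at the origin does not depend on $R$. Hence
$$0=\log|\phi(0)|\le\omega\log\max_{[R,2R]}|\phi|+CR^\lambda .\qquad\square$$

**Proof of Theorem 2.** Assumptions 2.1 and 2.3 hold, and $\mathcal T=\mathbb C^d$. Write $\phi_{(k)}$ and $I_{(k)}$ for the functions belonging to type $k$, and let $\gamma_k=(\gamma_{kl})_{l\le d}$.

*Upper bound.* The function
$$\Theta(y)=\max\{u_n(z):|z_l|\le N^{1-y_l},\ l=1,\dots,d\}$$
is convex, because $u_n$ is psh, and it is nonincreasing in each coordinate. Since $u_n\le2\log M_*(s)\le C|z|$, we have $\Theta(0)\le CN$.

On the torus $|z_l|=2N^{1/\lambda_{kl}}$, the inequality $e^{u_n}n_kI_{(k)}\le1$ gives
$$u_n+\log n_k\le CN-2\log|\phi_{(k)}| .$$
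On this torus $\log|\phi_{(k)}|\le CN$, and its mean is at least $\log|\phi_{(k)}(0)|=0$. The positive part of $u_n+\log n_k$ therefore has mean at most $CN$. The product Poisson kernel is at most $3^d$ on the polydisc with half the radii. Hence
$$\Theta(\gamma_k)\le CN-\log n_k .$$

Let $w$ attain the maximum in (3.1), and let $0<\epsilon<1$. By monotonicity and convexity,
$$\Theta((1-\epsilon)\gamma_0)\le\Theta\Big((1-\epsilon)\sum_kw_k\gamma_k\Big)\le-((1-\epsilon)\theta+o(1))\log n .$$
This bounds $u_n$ on the real box $|t_l|\le N^{1/\lambda_{0l}+\epsilon\gamma_{0l}}$. Outside that box, $v_n\le1$ and $|\phi_F|=o(1/n)$. Since $\epsilon$ is arbitrary, $\bar r_n^2\le n^{-\theta+o(1)}$.

*Lower bound.* By linear programming duality, there are $\alpha_0\ge0$ and $\alpha\in[0,\infty)^d$ with
$$\alpha_0+\alpha'\gamma_k\ge\beta_k\quad(k=1,\dots,m),\qquad\alpha_0+\alpha'\gamma_0=\theta .$$
Put $\kappa_l=\alpha_lN/2$ and consider the psh function
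$$u(z)=\sum_{l:\,\kappa_l>0}2\kappa_l\log|\sin(bz_l/\kappa_l)|-\alpha_0\log n .$$
We have $|\sin\zeta|\le e^{|\mathrm{Im}\,\zeta|}\min\{1,|\zeta|\}$. Together with (A.2), this gives $e^u/M_*(s)^2\le C$. With Lemma 5(a) it also gives
$$e^un_kI_{(k)}\le Cn_kn^{-\alpha_0}\prod_{l:\,\kappa_l>0}\sup_{r>0}\,(br/\kappa_l)^{2\kappa_l}e^{-cr^{\lambda_{kl}}}=n^{\beta_k-\alpha_0-\alpha'\gamma_k+o(1)}.$$
Thus $e^uJ_n\le n^{o(1)}$ uniformly, and so $v_n\ge n^{-o(1)}e^u$.

If $\kappa_l=0$, take $t_l=0$. Otherwise take the point $t_l$ given by Lemma 5(b) for the $l$th coordinate of $U^F$, with $R=\kappa_l^{1/\lambda_{0l}}$. Then
$$|\phi_F(t)|\ge e^{-CN},\qquad e^{u(t)}=n^{-\alpha_0-\alpha'\gamma_0+o(1)} .$$
Hence $\bar r_n^2\ge n^{-\theta+o(1)}$. □

**Proof of Theorem 3.** The envelope inherits the invariances of $q$. In particular,
$$h(\zeta z)=|\zeta|^2h(z)\quad(\zeta\in\mathbb C),\qquad c|z|^2\le h(z)\le C|z|^2 .$$
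For every complex linear form $\ell$, the function $h(z)e^{\mathrm{Re}\,\ell(z)}=h(e^{\ell(z)/2}z)$ is psh. By the standard criterion for logarithmic plurisubharmonicity, $\log h$ is psh. We shall also use the inequality
$$\kappa\log(eh/\kappa)\le h\le q,\qquad\kappa>0.\tag{A.9}$$

*The case of positive definite $S$.* Direct computation gives
$$I_{(k)}(z)=e^{\mathrm{Re}(z'Sz)-z^*V_kz},\qquad M_*(s)^{-2}=e^{\mathrm{Re}(z'Sz)-t'St}.$$
Hence $-\log J_n=-\mathrm{Re}(z'Sz)+\min\{t'St,q-\log n\}+O(1)$, uniformly in $z$. The first term is pluriharmonic, so rescaling gives
$$u_n(z)=-\mathrm{Re}(z'Sz)+(\log n)\,\Upsilon\big(z/\sqrt{\log n}\big)+O(1).$$
Therefore $\bar r_n^2\asymp n^{-\theta}$.

Clearly $-1\le\Upsilon\le h-1$. This shows that $\theta\le1$, with equality if $\rho\le1$. It also shows that
$$|\phi_F(t)|^2v_n(t)\le Cn^{-1}e^{-(1-\rho)t'V_0t},$$
which proves part 1 in this case.

Now let $\rho>1$ and choose $\epsilon\in(0,1)$ with $(1-\epsilon)\rho>1$. Consider the psh function
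$$u=-1+(1-\epsilon)\kappa\log(eh/\kappa)+\epsilon\,\mathrm{Re}(z'Sz).$$
By (A.9) and $\mathrm{Re}(z'Sz)\le q$, we have $u\le q-1$. For some $c_1\in(0,1)$,
$$(1-\epsilon)t'St+\epsilon s'Ss\ge c_1h,\qquad\kappa\log(eh/\kappa)\le c_1h+\kappa\log(1/c_1).$$
So $u\le t'St$ when $\kappa$ is small, and then $u\le\Upsilon$. At a real $t$ with $h(t)=\kappa=\rho\,t'V_0t$ we get
$$\theta\le1+\kappa/\rho-(1-\epsilon)\kappa<1 .$$
Part 3 is proved.

*The case $S=0$.* Here $I_{(k)}=e^{-z^*\Sigma_kz}/M_*(2s)$ and $\log M_*(s)\le C|s|$. For every $\epsilon>0$ we thus have $u_n+\log n\le(1+\epsilon)q+C_\epsilon$. By the definition of $h$,
$$u_n+\log n\le(1+\epsilon)h+C_\epsilon .\tag{A.10}$$
This proves part 1.

Let $\rho>1$ and $\rho_1=(1+\epsilon)\rho$. For real $t$ with $t'\Sigma_0t=1$, put
$$\Theta(r)=\log n+\max_{|\zeta|^2\le r}u_n(\zeta t).$$
This function is convex in $\log r$. By (A.10), $\Theta(r)\le\rho_1r+C_\epsilon$. Since $u_n\le C|z|$, also $\Theta(N^2)\le\log n+CN$.

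For $N/\rho_1\le r\le N^2$, convexity gives
$$\Theta(r)-r\le N+C_\epsilon+(1+o(1))N\log(\rho_1r/N)-r\le(\log\rho_1+o(1))N .$$
The last bound also holds for $r\le N/\rho_1$, because $1-1/\rho_1\le\log\rho_1$. At the real point $\sqrt r\,t$ we have $n|\phi_F|^2v_n\le e^{\Theta(r)-r}$. For $r>N^2$ we have instead $n|\phi_F|^2v_n\le ne^{-N^2}\le1$. Hence $n\bar r_n^2\le\rho^{(1+o(1))N}$.

For the reverse inequality, take
$$u(z)=N\log(eh(z)/N)+2N\log|L_0(z/N)|-\log n .$$
By (A.2), (A.3) and (A.9), $e^un_kI_{(k)}\le C$. Since (A.3) implies $|L_0(z)|\le Ce^{b|s|_1}/|z|$, we also have
$$e^u/M_*(s)^2\le C(CN)^N/n\le C$$
for large $n$. Thus $v_n\ge ce^u$.

Choose a real $t$ with $t'\Sigma_0t=N$ and $h(t)=\rho N$. Because $L_0$ is even, $2N\log|L_0(t/N)|=O(1)$. Hence $n\bar r_n^2\ge c\rho^N$, which proves part 2.

*Part 4.* After a linear change of variables we may take $A=I$. Write $D_k=\mathrm{diag}(D_{kl})$ and $\bar D_l=\prod_kD_{kl}^{w_k}$, and let $\tilde h$ be the stated minimum.

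The expression $\sum_l\bar D_l|z_l|^2$ is jointly convex in $w$ and $(\log|z_l|)_l$. So $\tilde h$ is continuous, and it is convex and nondecreasing in $(\log|z_l|)_l$. It is therefore psh. As $\tilde h\le q$, we get $\tilde h\le h$.

Conversely, $h$ depends only on the $|z_l|$, so it is convex in their logarithms. Put $z_l^{(k)}=z_l(\bar D_l/D_{kl})^{1/2}$. Then $\prod_k|z_l^{(k)}|^{w_k}=|z_l|$, and
$$h(z)\le\sum_kw_kh(z^{(k)})\le\sum_kw_k\,(z^{(k)})^*D_kz^{(k)}=\sum_l\bar D_l|z_l|^2 .$$
Thus $h=\tilde h$ off the coordinate hyperplanes. Psh functions that agree almost everywhere are equal. □

**Proof of Theorem 4.** Multiply the generating functions (4.1) at $z$ and $\zeta$ and take the expectation at $w=Z_k$. The result is $e^{z'V_k\zeta}$. Hence polynomials of different degrees are orthogonal, and
$$(z^{[p]})^*C_{kp}z^{[p]}=(z^*V_kz)^p/p! .$$
The entries of $H_{kp}$ have distinct leading monomials, so $C_{kp}$ is positive definite.

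Let $\delta=\min_k\delta_k$. Then $\delta Q_p\le C_{kp}$ for every $k$. For $p\ge1$, the function $[\,p!\,\delta\,(z^{[p]})^*Q_pz^{[p]}]^{1/p}$ is psh, being a positive power of a sum of squared moduli of polynomials. It is at most $q$, and hence at most $h$. By orthogonality,
$$\sum_k\delta_kE|\xi_k(t,Z_k)|^2=\sum_p(t^{[p]})'Q_pt^{[p]}\le e^{h(t)}/\delta .\tag{A.11}$$

The density of $W^{(k)}$ is at most $B$ times that of $Z_k$, and $E(Y^2|W^{(k)})\le2$. Fix $\rho<\rho_1<1$ and let $\mathcal H=L_2(e^{-\rho_1t'V_0t}dt)$. By (A.11), the series for $\xi_k(\cdot,W^{(k)})$ and $Y\xi_k(\cdot,W^{(k)})$ converge in mean square in $\mathcal H$.

Given $X$, the conditional expectation of (4.1) at $w=W^{(k)}$ is $\exp(z'X-z'Sz/2)$. So $E[YH_{kp}(W^{(k)})]$ does not depend on $k$. Since $\sum_k\delta_kQ_pC_{kp}^{-1}$ is the identity,
$$\sum_k\delta_kE[Y\xi_k(t,W^{(k)})]=e^{t'St/2}\mathcal F_{gf_X}(t).$$
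The same holds with $Y$ and $g$ replaced by 1.

Because $\rho_1<1$, the Cauchy–Schwarz inequality shows that the map
$$G\mapsto(2\pi)^{-d}\int e^{-it'x-t'V_0t/2}G(t)dt$$
is bounded from $\mathcal H$ to $C(D)$. It sends $e^{t'St/2}\mathcal F_{gf_X}$ to $d_T$ and $e^{t'St/2}\mathcal F_{f_X}$ to $f_T$. This proves unbiasedness. The $K_k$ are real, because $\xi_k(-t,w)=\overline{\xi_k(t,w)}$.

Let $\check d$ and $\check f$ be the numerator and denominator of (4.2). Apply the central limit theorem in $\mathcal H\times\mathcal H$ to each of the $m$ independent samples, and then apply the map above. It follows that $\sqrt n(\check d-d_T,\check f-f_T)$ has a centered Gaussian limit in $C(D)^2$. Finally, $\mu$ and $f_T$ are continuous, $f_T$ is positive, and
$$\sqrt n(\check\mu-\mu)=\frac{\sqrt n\,[(\check d-d_T)-\mu(\check f-f_T)]}{\check f}.$$
Slutsky's lemma and $n\delta_k^2/n_k\to\delta_k$ give the stated limit. □
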